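# The Dual Interior Primal Simplex Method in a Typical Cell of a Hyperplane Arrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual interior primal simplex (DIPS) method follows a ball that shrinks and sinks in a polyhedron. We ask how many steps it takes when the polyhedron is a typical cell of a given arrangement. Fix $n$ hyperplanes in $R^m$ and an objective function in general position, and choose uniformly one of the cells on which the objective is bounded below. Once an initial ball is given, the expected number of steps is less than $n-m$. With probability at least $1-\delta$ it is $O(m^3(1+\log\kappa)/\delta^2)$, where $\kappa$ is the spread of the distances between vertices and hyperplanes. Here $n$ enters only through $\kappa$. Choosing the objective at random, instead of the cell, does not help. For fixed $m\ge2$, there are polytopes with at most $n$ facets that require $\Omega(n^{\lceil m/2\rceil})$ steps from a largest ball, for any prescribed fraction less than one of all objectives. This order is the largest possible.

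## 1. Introduction.

Let $n>m\ge 2$. We are given unit vectors $A_1,\ldots,A_n\in R^m$, numbers $c_1,\ldots,c_n$ and a vector $b\in R^m$. Put
$$\ell_i(y)=A_i^Ty-c_i,\qquad H_i=\{y\in R^m\mid \ell_i(y)=0\}.$$
For each $\sigma\in\{1,-1\}^n$ and each $r\ge0$, consider the primal-dual pair

$$\begin{array}{lll}
P_\sigma(r)&\text{maximize}&\sum_i(\sigma_ic_i+r)x_i\\
&\text{subject to}&\sum_i\sigma_ix_iA_i=b,\quad x\ge 0,\\[2mm]
D_\sigma(r)&\text{minimize}&b^Ty\\
&\text{subject to}&\sigma_i\ell_i(y)\ge r\quad(i=1,\ldots,n).
\end{array}$$

Except in Section 5, we impose two assumptions.

**Assumption 1** Any $m$ of the vectors $A_1,\ldots,A_n,b$ are linearly independent.

**Assumption 2** No $m+1$ of the hyperplanes $H_i$ have a common point.

Think of $b^Ty$ as the height of $y$. We call a closed cell $Y$ of the arrangement a *vessel* if the height is bounded below on it. If $\sigma$ is the sign vector of $Y$, then $D_\sigma(r)$ asks for the lowest position of a ball of radius $r$ in $Y$. The DIPS method of Tamura, Takehara, Fukuda, Fujishige and Kojima [14] follows the center of this ball as $r$ decreases to zero. Each bend of the locus changes the primal basis, and we call such a change a *step*. Finite termination is proved in [14], but the number of steps is not estimated.

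The same hyperplanes bound many vessels, and a ball can be placed in each. How many steps does the method take in a typical one? Choosing a vessel uniformly amounts to choosing the senses of the inequalities at random, conditioned on the program having an optimal solution.

The closest earlier results are those of Adler [1] and Haimovich [8]. They showed that, with random senses, a nonempty parametric simplex path has expected length $O(\min(m,n-m))$. Their parametric direction changes sign together with the constraints, whereas ours does not. In the variables $\xi_i=\sigma_ix_i$, the objective of $P_\sigma(r)$ is $c^T\xi+r\|\xi\|_1$, which is a different linear function on each orthant. Their theorem therefore does not apply.

Smale [13] studied the self-dual method with the vector of ones, for spherically symmetric data. Adler and Megiddo [3], Todd [16], and Adler, Karp and Shamir [2] obtained quadratic bounds for random senses by using a lexicographic vector. These averages include the sign vectors for which no optimal solution exists. Averaging over cells was used for the curvature of the central path by Dedieu, Malajovich and Shub [7].

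For every arrangement and objective satisfying Assumptions 1 and 2, we prove the following.

(a) The mean number of steps over the vessels is at most $m(n-m)/(m+1)$.

(b) In all but a fraction $\delta$ of the vessels, the number of steps is $O(m^3(1+\log\kappa)/\delta^2)$, with $\kappa$ defined in Section 3. If the hyperplanes have integer equations with coefficients of absolute value at most $U$, this is $O(m^4\log(mU)/\delta^2)$.

(c) Fix a positive radius smaller than the inradius of a fraction $f>0$ of the vessels. On average over those vessels, the primal basis at that radius has fewer than $m/f$ improving columns.

Section 2 proves (a) and shows that its order cannot be improved when $n=O(m)$. Section 3 proves (b), our main result. Its proof uses the fact that a ball is equally wide in every direction, which has no counterpart in a general parametric program. Section 4 proves (c) by a topological argument.

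In Section 5 we determine the order of the worst case in each fixed dimension, and show that a single polytope can attain it for nearly all $b$. Exponential examples were known for parametric programming (Murty [11]) and for the gravitational method (Morin, Prabhu and Zhang [10]). The largest order of a general parametric path in fixed dimension is due to Amenta and Ziegler [4]; see also Shewchuk [12]. Our examples must in addition use the direction prescribed by the ball, and must survive large changes of $b$.

As in [14], an initial ball is assumed to be available. We do not count the work of finding it.

## 2. The Mean Number of Steps.

For an $m$-element index set $B$, let $v_B$ be the common point of the hyperplanes $H_i$ $(i\in B)$. We call these points *vertices*. By Assumption 1, no coordinate of $A_B^{-1}b$ is zero. Thus $B$ is a feasible basis of $P_\sigma(r)$ exactly when $\sigma$ agrees on $B$ with the signs of $A_B^{-1}b$, and every feasible basis is nondegenerate. By complementary slackness, $D_\sigma(r)$ has at most one optimal solution.

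Each vertex $v_B$ is the lowest point of exactly one vessel. The signs of that vessel are those of $A_B^{-1}b$ on $B$, and those of $\ell_j(v_B)\ne0$ outside $B$. Hence there are $\binom nm$ vessels.

For a vessel $Y$ with sign vector $\sigma$, let $\rho(Y)\in(0,\infty]$ be its inradius. For $0\le r<\rho(Y)$, let $y(r)$ be the optimal solution of $D_\sigma(r)$, and put $\varphi_Y(r)=b^Ty(r)$. This function is the maximum of finitely many affine functions, one for each primal basic feasible solution. We call its breakpoints in $(0,\rho(Y))$ the *nodes* of $Y$, and write $\pi(Y)$ for their number.

The DIPS method keeps a basis for as long as it is optimal for $P_\sigma(r)$ [14, Sections 2 and 3]. Its steps therefore occur exactly at the nodes below the initial radius, and $\pi(Y)$ is the largest number of steps over all initial balls. A step is a single simplex pivot if no ball in $Y$ touches $m+2$ hyperplanes.

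**Theorem 1** *To each pair $(Y,r)$ of a vessel and one of its nodes, one can attach a set $S$ of $m+1$ indices with*
$$|\ell_i(y(r))|=r\qquad(i\in S),$$
*in such a way that no set is attached to more than $m$ pairs.*

*Proof.* At a node, $P_\sigma(r)$ has two distinct optimal basic solutions, so its optimal face has a bounded edge. By nondegeneracy, the points inside this edge have a common support $S$ of size $m+1$. We attach this set. Complementary slackness gives
$$\sigma_i\ell_i(y)=r\qquad(i\in S)\tag{2.1}$$
at $y=y(r)$.

Now fix $S$. The line $\{\xi\in R^S\mid A_S\xi=b\}$ has $m+1$ points at which a coordinate vanishes, and they cut out $m$ bounded segments. The map $x\mapsto(\sigma_ix_i)_{i\in S}$ takes our edge onto one of these segments, and the segment determines $\sigma$ on $S$.

It remains to recover $(Y,r)$ from these signs. Take a nontrivial dependence $\sum_{i\in S}\mu_iA_i=0$. The function $\sum_{i\in S}\mu_i\ell_i$ is a constant $\gamma$, which is nonzero by Assumption 2. From (2.1),
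$$r\sum_{i\in S}\mu_i\sigma_i=\gamma.\tag{2.2}$$
This determines $r$, and then (2.1) determines $y$. Since $r>0$, the point $y$ is interior to $Y$ and determines it. □

As in [1, 8], we now count over all cells at once. There are $\binom n{m+1}$ sets $S$ and $\binom nm$ vessels.

**Corollary 2** *Under Assumptions 1 and 2, the mean of $\pi(Y)$ over all vessels is at most $m(n-m)/(m+1)$.*

The normalization $\|A_i\|=1$ has not been used. Hence the corollary also holds for the constraints $\sigma_i\ell_i(y)\ge rd_i$, with any positive vector $d$ independent of $\sigma$.

**Theorem 3** *For all $n>m\ge2$, there are data satisfying Assumptions 1 and 2 for which the mean of $\pi(Y)$ is at least $\min(m,n-m)/11$.*

*Proof.* Call an $(m+1)$-set $S$ with signs $\sigma_i$ $(i\in S)$ a *certificate* if the following conditions hold.

(i) The system (2.1) in $(y,r)$ is nonsingular, and its solution satisfies $r>0$ and $|\ell_j(y)|>r$ for all $j\notin S$.

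(ii) $b=\sum_{i\in S}\sigma_ix_iA_i$ with all $x_i>0$.

(iii) Some vector $u$ satisfies $\sigma_iA_i^Tu>0$ for all $i\in S$.

These conditions survive small perturbations of the data. Under Assumptions 1 and 2, each certificate gives a node. Indeed, by (i) and (ii), the cell $Y$ containing $y$ is a vessel and $y=y(r)$. By (iii), we have $r<\rho(Y)$, and the primal feasible solutions supported on $S$ form a bounded segment. All its points are optimal. Its direction $(\sigma_i\mu_i)_{i\in S}$ has nonzero coordinate sum by (2.2), so its two ends give different subgradients of $\varphi_Y$ at $r$. By (i), distinct certificates give distinct pairs $(Y,r)$. It is therefore enough to find possibly degenerate data with many certificates.

Write $y=(p,z)\in R^{m-1}\times R$, and let $1\le k\le n-m$. Choose $n-k-1$ hyperplanes in $R^{m-1}$ with unit normals $a_i$, and a vector $b'$, satisfying Assumptions 1 and 2 in that dimension. Extend these hyperplanes in the $z$-direction, and put $b=(b',1)$.

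Choose a generic $w$ close to $b'$. Then, for each set $L$ of $m-1$ of these hyperplanes, the coordinates of $a_L^{-1}(b'-\theta w)$ vanish at $m-1$ distinct positive values of $\theta$. Let $t(p)=w^Tp+C$, with $C$ so large that $t>0$ at every vertex $p_L$. For a small $\varepsilon>0$, add the $k+1$ hyperplanes
$$z=j\varepsilon t(p)\qquad(j=0,\ldots,k).$$

Fix $L$ and $j<k$. Let $S$ consist of $L$ and the two walls of the wedge $j\varepsilon t\le z\le(j+1)\varepsilon t$, oriented inward. The $m-1$ zeros above cut out $m-1$ bounded intervals of $(0,\infty)$. Choose one of them, and give $L$ the signs that $a_L^{-1}(b'-\theta w)$ has on it. We check that this is a certificate.

For (i), let $\nu_j=(1+j^2\varepsilon^2\|w\|^2)^{1/2}$. The equations for $L$ give $p=p_L+rq_0$, with $q_0$ independent of $\varepsilon$. Adding the other two gives $\varepsilon t(p)=(\nu_j+\nu_{j+1})r$. For small $\varepsilon$ there is thus a unique solution, with $r>0$, and $r\to0$ as $\varepsilon\to0$. The ball then misses the other hyperplanes of the first family. It lies in the part of the wedge where $t>0$, so it misses the other hyperplanes of the second family too.

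For (ii), combine the inner normals $(-j\varepsilon w,1)$ and $((j+1)\varepsilon w,-1)$ with the coefficients $1+j+\theta/\varepsilon$ and $j+\theta/\varepsilon$. The result is $(\theta w,1)$. For $\theta$ in the chosen interval, the remainder $(b'-\theta w,0)$ is a positive combination of the signed normals of $L$.

For (iii), let $i\in L$ be the coordinate that vanishes at the right end of the interval. Then $\sigma_i(a_L^{-1}w)_i>0$. Hence some $q$ satisfies $w^Tq>0$ and $\sigma_ha_h^Tq>0$ for all $h\in L$. Take $u=(q,(j+\frac12)\varepsilon w^Tq)$.

We have found $(m-1)k\binom{n-k-1}{m-1}$ certificates. If $n\le2m$, take $k=1$. The mean is then at least
$$\frac{(m-1)m(n-m)}{n(n-1)}\ge\frac{n-m}6.$$
If $n>2m$, take $k=\lfloor n/(2m)\rfloor$ and put $\lambda=km/n\in[\frac14,\frac12]$. A union bound gives $\binom{n-k-1}{m-1}\ge(1-\lambda)\binom{n-1}{m-1}$. The mean is then at least $(m-1)\lambda(1-\lambda)\ge3m/32$. □

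## 3. Arrangements with Many Hyperplanes.

Corollary 2 is weak when $n$ is much larger than $m$. To improve it, we show that most vessels have few hyperplanes near them, and that the nodes of such vessels have short descriptions.

For each index $h$, let $\alpha_h$ and $\beta_h$ be the smallest and largest distances from $H_h$ to a vertex not on $H_h$. The *spread* of the arrangement is
$$\kappa=\max_h\ \beta_h/\alpha_h.$$
It does not depend on $b$ and is invariant under invertible affine maps. We say that $h$ is *near* a vessel $Y$ if
$$\sup_{y\in Y}|\ell_h(y)|\ \ge\ \Bigl(1+\frac1m\Bigr)\min_{y\in Y}|\ell_h(y)|.\tag{3.1}$$
Let $K(Y)$ be the number of indices near $Y$.

**Theorem 4** *The mean of $K(Y)$ over all vessels is at most $2m\,((m+1)\ln\kappa+2)$.*

*Proof.* Fix $h$, and let $G=\{y\mid\ell_h(y)=t\}$ contain no vertex. We claim that $G$ meets at most $\binom{n-1}{m-1}$ vessels.

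If a vessel $Y$ meets $G$, the height attains its minimum over $Y\cap G$ at an extreme point $p$. Since $G$ contains no vertex, $p$ lies on exactly $m-1$ hyperplanes, indexed by a set $L$ with $h\notin L$. Optimality gives
$$b=\nu A_h+\sum_{i\in L}\sigma_ix_iA_i,\qquad \nu\in R,\quad x_i\ge0.$$
By Assumption 1, the coefficients of $b$ in this basis are nonzero. So $L$ determines $\sigma$ on $L$. It also determines $p$, from which the other signs can be read. This proves the claim.

Put $q=e^{1/(m+1)}$ and $s=\lfloor(m+1)\ln\kappa\rfloor+1$. Then $q<1+1/m$ and $q^s>\kappa$. Choose $t_0$ slightly smaller than $\alpha_h$, and let $t_k=t_0q^k$ $(k=0,\ldots,s)$. We can arrange that $t_s>\beta_h$ and that no vertex has distance $t_k$ from $H_h$.

The values of $|\ell_h|$ on a vessel $Y$ form a closed interval $I$ of positive length, whose finite ends are attained at vertices. Suppose that $h$ is near $Y$. If $0\in I$, then $t_0\in I$. If $I$ is unbounded, then $t_s\in I$. Otherwise $I\subseteq(t_0,t_s)$, and by (3.1) the ratio of its ends exceeds $q$. In every case $I$ contains some $t_k$.

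Thus $Y$ meets one of the $2(s+1)$ hyperplanes $\ell_h=\pm t_k$. By the claim, $h$ is near at most $2(s+1)\binom{n-1}{m-1}$ vessels. Summing over $h$ and using $n\binom{n-1}{m-1}=m\binom nm$ completes the proof. □

The shape of the ball enters in the next theorem.

**Theorem 5** *For every real $k>0$,*
$$\sum_{Y:\ K(Y)\le k}\pi(Y)\ \le\ mk\binom nm.$$

*Proof.* For an $m$-set $B$, call an index $h\notin B$ a *candidate* of $B$ if all coordinates of $A_B^{-1}A_h$ lie in $[-1,1]$. List the candidates in increasing order of $|\ell_h(v_B)|$, breaking ties by index. The list depends on $B$ alone.

Let $r$ be a node of a vessel $Y$ with $K(Y)\le k$. Let $y=y(r)$, and let $S$ be the set attached in Theorem 1. Write $S=B\cup\{j\}$, where $B$ maximizes $|\det A_B|$ among the $m$-subsets of $S$. By Cramer's rule, $j$ is a candidate of $B$.

For any candidate $h$ of $B$, we have the identity
$$\ell_h(y)=\ell_h(v_B)+\sum_{i\in B}(A_B^{-1}A_h)_i\,\ell_i(y).$$
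Since $|\ell_i(y)|=r$ on $B$, it follows that
$$|\ell_h(y)-\ell_h(v_B)|\le mr.\tag{3.2}$$
Taking $h=j$ gives $|\ell_j(v_B)|\le(m+1)r$.

Now let $h$ be $j$ or any earlier candidate in the list, and put $d=|\ell_h(y)|$. Then $|\ell_h(v_B)|\le(m+1)r$, and (3.2) gives $d\le(2m+1)r$. The vessel contains the ball with center $y$ and radius $r$, and $A_h$ is a unit vector. Therefore $|\ell_h|$ takes both values $d-r$ and $d+r$ on $Y$. The inequality $d\le(2m+1)r$ is equivalent to
$$d+r\ge\Bigl(1+\frac1m\Bigr)(d-r).$$
Hence $h$ is near $Y$.

Consequently, the position of $j$ in the list is at most $k$. The set $S$ is determined by $B$ and this position, so at most $k\binom nm$ sets occur. By Theorem 1, each accounts for at most $m$ nodes. □

**Theorem 6** *Suppose that Assumptions 1 and 2 hold, and let $0<\delta<1$. Then all but at most a fraction $\delta$ of the vessels satisfy*
$$\pi(Y)\ \le\ \frac{8m^2\,((m+1)\ln\kappa+2)}{\delta^2}.$$

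*Proof.* Put $k=4m((m+1)\ln\kappa+2)/\delta$. By Theorem 4, at most a fraction $\delta/2$ of the vessels have $K(Y)>k$. By Theorem 5, at most a fraction $\delta/2$ have both $K(Y)\le k$ and $\pi(Y)>2mk/\delta$. The number $2mk/\delta$ is the stated bound. □

**Corollary 7** *Suppose in addition that, before normalization, each hyperplane has an equation whose coefficients and right hand side are integers of absolute value at most $U$. Then all but at most a fraction $\delta$ of the vessels satisfy $\pi(Y)=O(m^4\log(mU)/\delta^2)$, with an absolute constant.*

*Proof.* The ratio $\beta_h/\alpha_h$ may be computed from the integer equation of $H_h$. Its residual at a vertex off $H_h$ is a quotient of two nonzero integer determinants of order at most $m+1$. By Hadamard's inequality, each has absolute value at most $\Delta=((m+1)U^2)^{(m+1)/2}$. Hence $\kappa\le\Delta^2$. □

**Remark.** General position forces $U$ to grow with $n$, but it permits $U\le2n$, as the moment curve modulo a prime shows. For such data and fixed $\delta$, the bound is $O(m^4\log n)$. We do not know whether $\kappa$ can be removed from Theorem 6, or whether the mean of $\pi(Y)$ is bounded by a polynomial in $m$ alone.

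## 4. Improving Columns at a Given Radius.

A related quantity can be bounded without $n$ or $\kappa$. Fix $r>0$. For each vessel $Y$ with $\rho(Y)>r$, choose an optimal basis $B(Y)$ of $P_\sigma(r)$, for example the one held by the DIPS method at radius $r$. A column $j$ is *improving* for the original problem $P_\sigma(0)$ if its reduced cost is positive, that is, if $\sigma_j\ell_j(v_{B(Y)})<0$.

We use two standard facts, in the way familiar from topological proofs of Helly's theorem. First, the nerve of a finite family of open convex sets is homotopy equivalent to their union (see [5]). Here the nerve is the complex of subfamilies with a common point. Second, an open subset of $R^d$ with $d\ge1$ has zero homology in dimension $d$.

**Theorem 8** *Under Assumptions 1 and 2, each column is improving in at most $\binom{n-2}{m-1}$ of the vessels with $\rho(Y)>r$. Hence these vessels have fewer than $m\binom nm$ improving columns in total.*

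*Proof.* Fix $j$. Let $\mathcal N$ be the nerve of the sets
$$W_i=\{y\in H_j\mid |\ell_i(y)|<r\}\qquad(i\ne j).$$
By the facts above, every $(m-1)$-dimensional cycle of $\mathcal N$ over $Z_2$ is a boundary.

Suppose that $j$ is improving in $Y$, and put $B=B(Y)$. Then $j\notin B$, and the segment from $v_B$ to $y(r)$ crosses $H_j$ before reaching $y(r)$. Along this segment, each $|\ell_i|$ with $i\in B$ grows linearly from $0$ to $r$. So the crossing point lies in every $W_i$ $(i\in B)$, and $B$ is a simplex of $\mathcal N$. Distinct vessels give distinct simplices, because $B$ determines its feasible signs and hence $y(r)$.

The boundary map on the $m$-subsets of an $(n-1)$-set has rank $\binom{n-2}{m-1}$. If more vessels than this had $j$ improving, some nonempty family $\mathcal Z$ of their bases would be a cycle over $Z_2$. It would be the boundary of a family $\mathcal C$ of $(m+1)$-sets belonging to $\mathcal N$. Among the vessels with $B(Y)\in\mathcal Z$, choose $Y$ with the smallest value $\varphi_Y(r)$, and let $\sigma$ be its sign vector.

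Each $S\in\mathcal C$ contains either no feasible basis of $P_\sigma(r)$ or exactly two. Indeed, by nondegeneracy, the feasible solutions supported on $S$ form an empty set, a segment with two distinct ends, or a ray. If they formed a ray with direction $x\ge0$, the function $\sum_{i\in S}x_i\sigma_i\ell_i$ would be constant. This is impossible: it is at least $r\sum x_i$ at $y(r)$, and smaller than $r\sum x_i$ at a common point of the sets $W_i$ $(i\in S)$.

It follows that $\mathcal Z=\partial\mathcal C$ contains an even number of feasible bases of $P_\sigma(r)$. One is $B(Y)$, so there is another, $B'=B(Y')$ with $Y'\ne Y$. The sign vectors of $Y$ and $Y'$ agree on $B'$. The basic solution of $B'$ therefore has the value $\varphi_{Y'}(r)\ge\varphi_Y(r)$ in $P_\sigma(r)$, and is optimal there. By complementary slackness, the lowest balls of radius $r$ in $Y$ and $Y'$ have the same center. This contradicts $Y'\ne Y$.

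Finally, $n\binom{n-2}{m-1}=\frac{m(n-m)}{n-1}\binom nm<m\binom nm$. □

## 5. A Fixed Vessel with a Random Objective.

We now drop Assumptions 1 and 2. Fix a full-dimensional polytope $Y=\{y\mid\ell_i(y)\ge0\ (i=1,\ldots,n)\}$ and let $b$ vary. Write $\pi(Y,b)$ for the number of breakpoints of $\varphi_Y$ in $(0,\rho(Y))$. Since $\varphi_Y$ is affine while the basis is unchanged, the DIPS method takes at least $\pi(Y,b)$ steps from a largest ball.

Each breakpoint is a vertex of a planar projection of the $(m+1)$-dimensional polytope $\{(y,r)\mid\ell_i(y)\ge r\ge0\text{ for all }i\}$. By the upper bound theorem [9], a $d$-polytope with at most $n+1$ facets has $O(n^{\lfloor d/2\rfloor})$ vertices for fixed $d$. Hence, for fixed $m$,
$$\pi(Y,b)=O(n^{\lceil m/2\rceil}).\tag{5.1}$$

The following construction uses layers of decreasing scale, as in the deformed products of [4], and iterated sawtooth functions, as in Telgarsky [15]. It covers the directions with $m+1$ copies of one example. Black and Xue [6] use a similar covering to make a parametric path long for every auxiliary objective. In our case both primal objectives are fixed and the right hand side $b$ varies.

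**Theorem 9** *Let $m\ge2$ and $N\ge2$ be integers, let $\varepsilon>0$, and put $k=\lceil m/2\rceil$. There is a polytope $Y\subseteq R^m$, defined by at most $(m+1)k(N+1)$ inequalities, such that $\pi(Y,b)\ge N^k-1$ for all unit vectors $b$ outside a set of normalized spherical measure at most $\varepsilon$.*

*Proof.* We first construct a curve with many bends. Let $T:[0,1]\to[0,1]$ interpolate linearly the values $0,1,0,1,\ldots$ at the points $0,1/N,\ldots,1$. Separating its convex and concave bends, write $T=f-g$ on $[0,1]$, where $f$ and $g$ are convex piecewise linear functions on $R$ with $N+1$ pieces in total.

Put $F_{2l-1}=f$ and $F_{2l}=g$ for $2l\le m$. If $m$ is odd, let $F_m$ be a convex piecewise linear function with breakpoints $1/N,\ldots,(N-1)/N$. The *layer* of an index $i$ is $l=\lceil i/2\rceil$. For $u\in[0,1]$, define
$$\xi^*_i(u)=F_i(u)\quad(l=1),\qquad \xi^*_i(u)=F_i\bigl(\xi^*_{2l-3}(u)-\xi^*_{2l-2}(u)\bigr)\quad(l\ge2).$$
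For $2l\le m$, the difference $\xi^*_{2l-1}-\xi^*_{2l}$ is the $l$th iterate of $T$. It has $N^l$ linear pieces, each mapped onto $[0,1]$. If $m$ is odd, the last coordinate divides each of the $N^{k-1}$ pieces into $N$. In both cases $\xi^*$ has at least $N^k-1$ bends in $(0,1)$.

Next we reproduce this curve near the axis of a cone. Let $a_1,\ldots,a_m$ be linearly independent unit vectors with a common pairwise inner product $\mu<1$. Fix a point $v$ and a number $r_0>0$. For small $\delta>0$, put $\delta_l=\delta^{3^{l-1}}$. Describe a ball with center $y$ and radius $r$ by the coordinates
$$\xi_i=\bigl(a_i^T(y-v)-r\bigr)/\delta_l,$$
where $l$ is the layer of $i$. For each $i$ and each affine piece $\alpha u+\beta$ of $F_i$, introduce the inequality
$$(a_i-\theta w)^T(y-v)\ge\beta\delta_l,\tag{5.2}$$
where
$$\begin{array}{lll}
w=a_{3-i},&\theta=\alpha\delta/((1-\mu)r_0)&\text{if }l=1,\\
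w=a_{2l-3}-a_{2l-2},&\theta=\alpha\delta_l/\delta_{l-1}&\text{if }l\ge2.
\end{array}$$
There are at most $k(N+1)$ such inequalities.

The norm of $a_i-\theta w$ is $1-\theta\mu+O(\theta^2)$ if $l=1$. If $l\ge2$, it is $1+O(\theta^2)$, because $a_i^Tw=0$. In both cases $\theta^2/\delta_l=O(\delta)$. Thus the ball lies in the half space (5.2) exactly when
$$\begin{array}{ll}
\xi_i\ge\alpha r/r_0+\beta+\theta\xi_{3-i}+\eta r&\text{if }l=1,\\
\xi_i\ge\alpha(\xi_{2l-3}-\xi_{2l-2})+\beta+\eta r&\text{if }l\ge2,
\end{array}\tag{5.3}$$
where $\eta=O(\delta)$ is a constant depending on the inequality. Equality means that the ball touches the boundary.

For $r\in[0,r_0]$, require each $\xi_i$ to equal the largest of its right hand sides in (5.3). For $(\xi_1,\xi_2)$ this is a fixed point equation for a contraction with constant $O(\delta)$. The other coordinates are then determined layer by layer. The solution is continuous and piecewise linear in $r$, and it converges uniformly to $\xi^*(r/r_0)$ as $\delta\to0$. A uniform limit of affine functions on an interval is affine. Hence, for small $\delta$, the solution has a bend near each bend of its limit.

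The corresponding center $y(r)$ therefore has at least $N^k-1$ bends in $(0,r_0)$. Its ball lies in all the half spaces (5.2), and for each $i$ it touches the boundary of one of those introduced for $i$. As $\delta\to0$, the inequalities introduced for $i$ tend to $a_i^T(y-v)\ge0$. The ball tends, uniformly in $r$, to the ball of radius $r$ touching all facets of this limiting cone.

Finally we combine $m+1$ cones. Let $e_0,\ldots,e_m$ be unit vectors with pairwise inner products $-1/m$. For small $\tau>0$, let $C_j$ be the cone with apex $v_j=me_j$ and inner normals $e_i-\tau e_j$ $(i\ne j)$. These normals are independent and make equal angles with each other. For $j'\ne j$,
$$(e_i-\tau e_j)^T(v_{j'}-v_j)\ge\tau(m+1)>0,$$
so each apex is interior to all the other cones. The normals of all the cones span $R^m$ and sum to zero. Hence the intersection of the cones is bounded, and remains bounded under small changes of the inequalities.

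The positive hulls of the sets $\{e_i\mid i\ne j\}$ cover $R^m$. We can therefore fix $\tau$ and compact subsets $\Omega_0,\ldots,\Omega_m$ of the sphere, whose union has measure greater than $1-\varepsilon$, such that $\Omega_j$ is interior to the positive hull of the normals of $C_j$. Then fix $r_0$ so small that each ball of radius at most $r_0$ in $C_j$ touching all its facets is interior to the other cones.

Replace each $C_j$ by its system (5.2), and let $Y$ be the polytope defined by all these systems. For small $\delta$, the balls constructed for $C_j$ lie in $Y$. Moreover, every $b\in\Omega_j$ is a positive combination of the inner normals of $m$ hyperplanes touched by such a ball. The ball is therefore lowest, and $\varphi_Y(r)=b^Ty(r)$ on $[0,r_0]$. A bend of $y(r)$ is a breakpoint of $\varphi_Y$ unless $b$ is orthogonal to the change in velocity. This excludes only a set of directions of measure zero. □

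**Remark.** For fixed $m$, taking $N$ proportional to $n$ shows that (5.1) has the right order, even for the expectation over a uniformly random direction $b$. In odd dimensions this order exceeds the largest possible number of vertices of $Y$. For example, the method can take $\Omega(n^2)$ steps in a three-dimensional vessel, which has at most $2n-4$ vertices. Taking $N=2$ gives $2^{\lceil m/2\rceil}-1$ steps with $O(m^2)$ inequalities, for nearly all $b$.
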